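\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\title{Short Proofs of Efficiency Bounds for\\ One-Sided Matching Markets with Peer Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When students care about both their house and their housemates, an assignment can be stable under exchanges and still be inefficient. Bodine-Baron, Lee, Chong, Hassibi and Wierman proved two bounds on this inefficiency for one-sided markets with $m$ full houses, common house values and symmetric friendships, all values and weights being nonnegative. We give short, self-contained proofs of both bounds by charging the edges between two houses to the utility of their residents. For unweighted networks, integer house values and quotas of at least two, we obtain their bound $1+2(m-1)\gamma_m^*$ on the price of anarchy, where $\gamma_m^*$ is the largest fraction of edge weight that an assignment can keep inside houses. Their further hypothesis of equal quotas or equal house values is not needed. For weighted networks in which at most one house has value zero, we obtain a bound that implies theirs and has no factor for the largest quota.
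\end{abstract}

\section{Introduction}

Students are assigned to houses, doctors to hospitals, and employees to offices. The theory of such matching markets, which began with Gale and Shapley \cite{GS}, asks for assignments that the participants have no reason to upset. It becomes harder when participants care about each other's assignments. Couples alone can destroy the existence of a stable matching \cite{Roth} and make existence NP-complete to decide \cite{Ronn}.

Bodine-Baron, Lee, Chong, Hassibi and Wierman \cite{BLCHW}, building on \cite{BIWY}, obtained positive results by deriving peer effects from an undirected social network and asking for stability under swaps. In their model, existence follows quickly from a potential function. Most of the work goes into two bounds on the price of anarchy of a one-sided market: a tight bound for unweighted networks \cite[Theorem 5]{BLCHW} and a companion bound for weighted networks \cite[Theorem 6]{BLCHW}. These are the results whose proofs we simplify.

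The original proofs, which are the only ones we know, use nine lemmas. They bound the weight between two houses in three cases, deduce a lower bound on the weight inside houses, and then estimate a ratio in two further cases. The hardest step \cite[Lemma 12]{BLCHW} divides the students into six classes and relies on an inequality in six variables, whose verification is omitted there.

Our approach is to \emph{compare the weight between two houses directly with the total utility of their residents}. House values and friendships then never have to be estimated separately. In the unweighted setting the comparison reads
\[
\text{number of edges between $h$ and $g$}\ \le\ \text{utility in $h$}+\text{utility in $g$}.
\]
It takes a few lines to prove, and summing it over pairs of houses gives the theorem. No classification of students, ordering of houses or auxiliary inequality is required.

Section \ref{sec:model} sets up the model, and Section \ref{sec:existence} recalls why stable matchings exist. Section \ref{sec:PoA} states the two efficiency bounds. As in \cite{BLCHW}, they concern one-sided markets with full houses and common house values. Both come out stronger than the originals: Theorem \ref{thm:simple} drops a hypothesis, and Theorem \ref{thm:general} drops a factor of the largest quota. The appendices contain complete proofs, which use no outside result.

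\section{Model and notation}\label{sec:model}

We use the model of \cite{BLCHW}.

\paragraph{Matchings}
There is a finite set $S$ of students and a set $H$ of $m$ houses. House $h$ has a positive integer quota $q_h$. A \emph{matching} $\mu$ assigns each student $s$ to a house $\mu(s)$ so that the set $\mu(h)$ of residents of $h$ has size $q_h$. Vacancies, if any, are filled by dummy students whose utility is always zero. With one house there is only one matching, so we take $m\ge2$.

\paragraph{Friendship network}
Each pair of students has a weight $w(s,t)=w(t,s)\ge0$, and $w(s,s)=0$. We write $w_{max}$ for the largest weight and $|E|$ for the total weight of all unordered pairs. Given $\mu$, let $E_{hg}(\mu)$ be the total weight between distinct houses $h$ and $g$, and let $E_{in}(\mu)$ be the total weight of the pairs that share a house.

\paragraph{Agent utility functions}
Student $s$ gives house $h$ a value $D_h^s\ge0$ and has utility
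\[
U_s(\mu)=D^s_{\mu(s)}+\sum_{t:\,\mu(t)=\mu(s)}w(s,t).
\]
The utility $U_h(\mu)$ of a house is any function of the set $\mu(h)$.

\paragraph{Exchange stability}
Let $\mu_s^t$ be the matching obtained from $\mu$ when $s$ and $t$ trade places.

\begin{definition}
The swap of $s$ and $t$ is \emph{approved} if none of $s,t,\mu(s),\mu(t)$ has lower utility in $\mu_s^t$ than in $\mu$, and at least one has higher utility. A matching is \emph{two-sided exchange-stable}, or simply \emph{stable}, if it has no approved swap.
\end{definition}

\paragraph{Social welfare}
The welfare of $\mu$ is $W(\mu)=\sum_sU_s(\mu)+\sum_hU_h(\mu)$, and $W^*$ is its maximum over all matchings. The \emph{price of anarchy} (PoA) is the largest ratio $W^*/W(\mu)$ over stable $\mu$.

\section{Existence of stable matchings}\label{sec:existence}

We first record that there are stable matchings to speak of. Put
\[
\Phi(\mu)=\sum_{h\in H}U_h(\mu)+\sum_{s\in S}D^s_{\mu(s)}+E_{in}(\mu).
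\]
A matching is a \emph{local maximum} of a function if no single swap increases that function.

\begin{theorem}[{\cite[Theorems 2 and 4]{BLCHW}}]\label{thm:existence}
Every local maximum of $\Phi$ is stable, so a stable matching exists. If there are no vacancies and $D_h^s$ does not depend on $s$, every local maximum of $W$ is stable as well.
\end{theorem}

The proof in Appendix \ref{app:existence} is a condensed form of the one in \cite{BLCHW}, where the idea is credited to \cite{BIWY}. We claim nothing new for it.

\section{Efficiency of stable matchings}\label{sec:PoA}

We now adopt the standing assumptions of \cite[Section 5]{BLCHW}. The market is \emph{one-sided}, meaning that $U_h\equiv0$. It has \emph{full houses}, meaning that there are no vacancies. It has \emph{common values}, meaning that $D_h^s=D_h$ for all $s$. Under these assumptions,
\begin{equation}\label{eq:welfare}
W(\mu)=\sum_{h\in H}q_hD_h+2E_{in}(\mu).
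\end{equation}

\subsection{Related models}

Without house values or quotas, the market is a symmetric additively separable hedonic game \cite{BJ}; see also the coalitional affinity games of \cite{BL}. Closer to our setting are the hedonic games with fixed-size coalitions of Bil\`o, Monaco and Moscardelli \cite{BMM}, who study existence, complexity and efficiency under three notions of stability. Their swap stability is the notion used here, but their utilities have no term for the house. Swap Schelling games \cite{AEGV} are another setting in which welfare is bounded by examining why pairs of agents decline to swap.

The closest work remains \cite{BLCHW}, and we take three ideas from it. These are the decomposition \eqref{eq:welfare}, the plan of treating two houses at a time, and the observation that one student who is eager to move constrains every resident of the other house \cite[Lemmas 11 and 14]{BLCHW}. Our contribution is the form of the inequalities in Lemmas \ref{lem:simple} and \ref{lem:general}, their proofs, and the direct passage from them to welfare.

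\subsection{Discussion of results}

The bounds involve the clustering parameter
\[
\gamma_m^*=\max_\mu\frac{E_{in}(\mu)}{|E|}\in[0,1],
\]
which we set to $0$ if $|E|=0$. We begin with unweighted networks.

\begin{theorem}\label{thm:simple}
Consider a one-sided market with full houses and common values. Suppose that every weight is $0$ or $1$, every $D_h$ is a nonnegative integer, and every $q_h\ge2$. Then every stable matching $\mu$ satisfies
\[
W^*\le\bigl(1+2(m-1)\gamma_m^*\bigr)W(\mu).
\]
\end{theorem}

This is \cite[Theorem 5]{BLCHW} without its requirement that the quotas be all equal or the values be all equal.

For weighted networks, let
\[
D_{(2)}=\min_{h\ne g}\max(D_h,D_g),\qquad
D_\Delta=\min_{h\ne g}|D_h-D_g|,\qquad
q_{max}=\max_hq_h.
\]
Thus $D_{(2)}$ is the second smallest house value, counted with multiplicity, and $D_\Delta$ is the smallest gap between the values of two houses.

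\begin{theorem}\label{thm:general}
Consider a one-sided market with full houses and common values, with arbitrary nonnegative weights and values and arbitrary quotas. Let $\mu$ be stable. If $D_{(2)}>0$, then
\begin{equation}\label{eq:new}
W^*\le\left(1+2(m-1)\gamma_m^*\Bigl(1+\frac{w_{max}}{D_{(2)}}\Bigr)\right)W(\mu).
\end{equation}
In particular, if $D_\Delta>0$, then
\begin{equation}\label{eq:old}
W^*\le\left(1+2(m-1)\Bigl(\gamma_m^*+\frac{q_{max}w_{max}}{D_\Delta}\Bigr)\right)W(\mu).
\end{equation}
\end{theorem}

Inequality \eqref{eq:old} is \cite[Theorem 6]{BLCHW}, which gives no finite bound when $D_\Delta=0$. Both theorems are proved in Appendix \ref{app:PoA}. A single family of markets shows how sharp they are.

\begin{example}[Tightness]
Take one large house of quota $q$ and value $D$, and $m-1$ small houses of quota $k$ and value $D'$. Put $r=(m-1)k$ and let $q\ge r$. The network is complete bipartite, with edges of weight $a>0$ between a set $L$ of $q$ students and a set $R$ of $r$ students. Suppose that $D'+(k-1)a<D$.

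Let $\mu$ place $L$ in the large house. A member of $L$ who swaps out gets $D'+(k-1)a<D$, and a swap within $R$ changes no utility. So $\mu$ is stable, and $E_{in}(\mu)=0$. Placing all of $R$ in the large house instead captures weight $ar(q-r)$ out of $|E|=arq$. Hence, as $q\to\infty$, we have $\gamma_m^*\to1$ and
\[
\frac{W^*}{W(\mu)}=1+\frac{2\gamma_m^*arq}{qD+rD'}\ \longrightarrow\ 1+\frac{2(m-1)ka}{D}.
\]
With $(a,k,D,D')=(1,2,2,0)$ the limit is $2m-1$. So Theorem \ref{thm:simple} is asymptotically tight, as was already shown in \cite{BLCHW}. With $k=1$ and $D'$ tending to $D$ from below, the ratio approaches $1+2(m-1)w_{max}/D_{(2)}$. So \eqref{eq:new} is tight up to a factor that tends to $1$ as $w_{max}/D_{(2)}\to\infty$.
\end{example}

The hypotheses on values and quotas in Theorem \ref{thm:simple} cannot be dropped. For integrality, take $(a,k,D,D')=(1,2,\frac32,0)$ above, where the limit is $1+\frac83(m-1)>2m-1$. For the quotas, take three houses of value zero with quotas $1,1,2$, and a single edge joining the two students who live alone. This matching is stable and has welfare $0$, while $W^*=2$.

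Whether \eqref{eq:old} is tight was left open in \cite{BLCHW}, where it is also stated, without details, that some examples have price of anarchy of order $m\gamma_m^*q_{max}w_{max}/D_\Delta$. By \eqref{eq:new}, this order is not attained by any family in which $q_{max}\to\infty$ while $\gamma_m^*$ and $w_{max}/D_\Delta$ stay bounded away from zero.

\section{Concluding remarks}

Both efficiency bounds have the same explanation: if two houses are joined by more friendship than the utility of their residents can account for, then two of those residents will swap. The argument relies on the houses having no veto, and it uses common values and full houses to make the first term of \eqref{eq:welfare} independent of the matching. It would be interesting to know under which house preferences a similar comparison survives.

\appendix

\section{Existence Proof}\label{app:existence}

\begin{proof}[Proof of Theorem \ref{thm:existence}]
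Consider an approved swap of $s\in\mu(h)$ and $t\in\mu(g)$, so that $h\ne g$, and write $\Delta$ for the change it causes. Only edges at $s$ or $t$ can enter or leave $E_{in}$, and the edge $st$ is counted neither before nor after. So $\Delta E_{in}$ is the change in the friendship terms of $U_s+U_t$, and
\[
\Delta\Phi=\Delta U_h+\Delta U_g+\Delta U_s+\Delta U_t>0.
\]
Thus a local maximum of $\Phi$ has no approved swap. One exists because there are finitely many matchings.

With full houses and common values, the house terms in $\Delta U_s+\Delta U_t$ cancel, so $\Delta E_{in}=\Delta U_s+\Delta U_t\ge0$. Since $W=\Phi+E_{in}$, an approved swap increases $W$ too.
\end{proof}

\section{Proofs of PoA Theorems}\label{app:PoA}

Throughout, the market is one-sided with full houses and common values. Fix a stable matching $\mu$ and omit it from the notation. Let $W_h=\sum_{s\in\mu(h)}U_s$, so that $W=\sum_hW_h$. All utilities are nonnegative in every matching.

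When two distinct houses $h,g$ are under discussion and $x$ lives in one of them, let $d(x)$ be the total weight from $x$ to the other one. Then
\begin{equation}\label{eq:degree}
\sum_{s\in\mu(h)}d(s)=E_{hg}=\sum_{t\in\mu(g)}d(t),
\end{equation}
and for $s\in\mu(h)$ and $t\in\mu(g)$,
\begin{equation}\label{eq:swap}
U_s(\mu_s^t)=D_g+d(s)-w(s,t),\qquad U_t(\mu_s^t)=D_h+d(t)-w(s,t).
\end{equation}

\subsection{Proof of Theorem \ref{thm:simple}}

\begin{lemma}\label{lem:simple}
If the weights lie in $\{0,1\}$, the values are integers and the quotas are at least $2$, then $E_{hg}\le W_h+W_g$ for all $h\ne g$.
\end{lemma}

\begin{proof}
All quantities are integers. Suppose that $E_{hg}\ge W_h+W_g+1$. By \eqref{eq:degree}, there are $s\in\mu(h)$ and $t\in\mu(g)$ with
\[
d(s)\ge U_s+1,\qquad d(t)\ge U_t+1.
\]
By \eqref{eq:swap}, neither $s$ nor $t$ loses by swapping with anyone in the opposite house. Stability therefore forbids the partner to gain, which gives
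\[
d(x)\le U_x+w(x,t)\quad\text{for all }x\in\mu(h),\qquad d(t)\le U_t+w(s,t).
\]
The second inequality forces $w(s,t)=1$ and $d(t)=U_t+1$. Summing the first over $x$ yields
\[
W_h+W_g+1\le E_{hg}\le W_h+d(t)=W_h+U_t+1.
\]
So $W_g\le U_t$, and every other resident of $g$ has utility zero. There is such a resident $t'$, since $q_g\ge2$. It follows that $D_g=0$ and, friendship being mutual, that $t$ has no friend in $g$. Hence $U_t=0$. The same argument with the houses interchanged gives $U_s=0$.

Now swap $s$ with $t'$. Student $s$ joins her friend $t$ and gains, while $t'$ has nothing to lose. This contradicts stability.
\end{proof}

It remains to sum over pairs of houses. We allow a factor $\lambda$ so that the same step serves for Theorem \ref{thm:general}.

\begin{lemma}\label{lem:sum}
If $E_{hg}\le\lambda(W_h+W_g)$ for all $h\ne g$, then $W^*\le\bigl(1+2(m-1)\gamma_m^*\lambda\bigr)W$.
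\end{lemma}

\begin{proof}
Each house belongs to $m-1$ unordered pairs, so summing the hypothesis gives $|E|-E_{in}\le\lambda(m-1)W$. By \eqref{eq:welfare} and $\gamma_m^*\le1$,
\[
W^*-W=2\bigl(\gamma_m^*|E|-E_{in}\bigr)\le2\gamma_m^*\bigl(|E|-E_{in}\bigr)\le2(m-1)\gamma_m^*\lambda W.\qedhere
\]
\end{proof}

Theorem \ref{thm:simple} follows from Lemmas \ref{lem:simple} and \ref{lem:sum} with $\lambda=1$. \qed

\subsection{Proof of Theorem \ref{thm:general}}

\begin{lemma}\label{lem:general}
If $D_{(2)}>0$ and $\lambda=1+w_{max}/D_{(2)}$, then $E_{hg}\le\lambda(W_h+W_g)$ for all $h\ne g$.
\end{lemma}

\begin{proof}
Otherwise, by \eqref{eq:degree}, there are $s\in\mu(h)$ and $t\in\mu(g)$ with $d(s)>\lambda U_s$ and $d(t)>\lambda U_t$. By stability one of them, say $s$, does not gain from their swap:
\[
U_s\ge D_g+d(s)-w(s,t).
\]
Since $d(s)\ge w(s,t)$, this gives $U_s\ge D_g$. Also $U_s\ge D_h$, so $U_s\ge D_{(2)}$. The displayed inequality now yields $d(s)\le U_s+w_{max}\le\lambda U_s$, a contradiction.
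\end{proof}

Lemmas \ref{lem:general} and \ref{lem:sum} give \eqref{eq:new}. Since the values are nonnegative, $D_{(2)}\ge D_\Delta$. Together with $\gamma_m^*\le1\le q_{max}$, this shows that \eqref{eq:new} implies \eqref{eq:old}. \qed

\end{document}
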